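# Nearly tight size bounds for linear formulations of feature selection in clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The $q$-variable selection problem asks for $q$ out of $m$ features, and an allocation of $n$ units to given centres, with the least total distance. Its mixed integer formulations work well on separated clusters and stall on overlapping ones. We determine how far reformulation can change this, for two opposite centres and standardised Gaussian data in which the clusters account for a fraction $\theta^2$ of the variance of each relevant feature. Let $q\le m/2$, $\lambda=\log(m/q)$ and $B=\min\{n,q\lambda,\lambda/\theta^2\}$, and suppose that $B\ge(\log nm)^{1+\delta}$ for a fixed $\delta>0$. Every linear programme with data-independent constraints that solves most instances has at least $\exp(B^{1-o(1)})$ inequalities. Conversely, $\exp(O(B))$ inequalities suffice for pure noise and whenever $\theta^2\min\{n,q\}$ exceeds a large multiple of $\log nm$. If also $n\ge m^\delta$, every such formulation with polynomially many inequalities and branching disjunctions needs $\exp(\Omega(\min\{n,q\lambda\}))$ branch-and-bound nodes. The method also shows that a polytope containing the trace-one positive semidefinite matrices of order $N$, with Gaussian width within a constant factor of theirs, has extension complexity at least $\exp(N^{1-o(1)})$. This improves Fawzi's bound $\exp(cN^{1/3})$ and is optimal up to the $o(1)$ term.

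**KEYWORDS** Integer linear programming; feature selection; cluster analysis; extended formulations; branch-and-bound

## 1. Introduction

A partition of units into clusters can be hidden by variables that are unrelated to it. One remedy is to let an optimisation model choose the variables together with the partition. Benati, García, and Puerto (2018) do this in the $q$-variable selection problem, where the centres are given and one looks for the $q$ variables under which the units lie closest to them. They prove NP-completeness and give two mixed integer linear formulations. In their tests, well separated instances with 1000 variables were solved, while unstructured instances with 40 variables remained open after two hours. They suggest refining the formulation further. This raises a question that no experiment can settle: for a given separation of the clusters, how good can *any* formulation be? Three lines of research bear on it.

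The first bounds the size of branch-and-bound trees for particular polytopes (Dadush & Tiwari, 2020; Dey, Dubey, & Molinaro, 2023). Those results allow general branching, but leave open whether another model of the same problem does better.

The second bounds the number of integer variables in every small formulation (Cevallos, Weltge, & Zenklusen, 2018; Hildebrand, Weismantel, & Zenklusen, 2017). This number does not distinguish easy data from difficult data.

The third bounds the number of inequalities in every linear formulation (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015; Yannakakis, 1991). For constraint satisfaction problems there are strong worst-case bounds (Chan, Lee, Raghavendra, & Steurer, 2016; Kothari, Meka, & Raghavendra, 2017), average-case bounds (Brown-Cohen & Raghavendra, 2020), and recent exponential bounds that include semidefinite programmes (Kothari & Lin, 2026; arXiv:2612.35578). Our objective is instead a dense quadratic form with Gaussian coefficients. For such objectives the best result we know is due to Fawzi (2021), who builds on Klartag and Regev (2011). He considers polyhedral approximations of the trace-one positive semidefinite matrices of order $N$. He proves lower bounds of $\exp(cN^{1/3})$ and $\exp(c\sqrt N)$ for two notions of approximation and leaves their tightness open. The best construction has size $\exp(O(N))$.

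In this paper, we answer the question for two opposite centres, Gaussian data and formulations whose constraints do not depend on the data. Let $\theta^2$ be the fraction of the variance of a relevant variable that is due to the clusters, let $q\le m/2$, and put

$$\lambda=\log\frac mq,\qquad B_0=\min\{n,q\lambda\},\qquad B=\min\{B_0,\lambda/\theta^2\}.\tag{1}$$

Complete enumeration, of either the allocations or the subsets of variables, examines $\exp(\Theta(B_0))$ cases. Suppose that $B\ge(\log nm)^{1+\delta}$. We show that the smallest linear programme solving most instances has size $\exp(B^{1+o(1)})$, both for pure noise and when $\theta^2\min\{n,q\}$ exceeds a large multiple of $\log nm$. The lower bound holds for every $\theta$. If moreover $n\ge m^\delta$, formulations with polynomially many inequalities and branching disjunctions need $\exp(\Omega(B_0))$ nodes. These bounds follow from our main result, Theorem 3. They use no complexity assumption, and they apply even to data on which a simple algorithm finds the optimum.

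The main tool, Theorem 2, is a dimension-free statement about Gaussian space. It concerns a truncated likelihood ratio of the kind used in pseudo-calibration (Barak et al., 2019; Brown-Cohen & Raghavendra, 2020). Fawzi's argument for Gaussian width corresponds to truncation at first order. We prove approximate positivity at high order by an induction on scales. As a second application, both of Fawzi's bounds are raised to $\exp(N^{1-o(1)})$.

## 2. Problem formulation

Let $U=\{1,\dots,n\}$ be the units and $V=\{1,\dots,m\}$ the variables, and let $1\le q\le m/2$. The data form a matrix $S=(s_{ij})$ whose columns $S_j$ are scaled so that $\|S_j\|_2^2=n$. The two centres are $\pm a(1,\dots,1)$ for some $a>0$, and dissimilarities are squared differences.

A solution is a pair $y=(x,z)$, where $x\in\{-1,1\}^n$ is the allocation and $z$ is the incidence vector of a set $Q\subseteq V$ with $|Q|=q$. Let $\Omega$ be the set of solutions. The total distance is

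$$\sum_{j\in Q}\|S_j-ax\|_2^2=nq(1+a^2)-2a\,x^\top Sz .$$

Thus, for every $a$, the problem is to maximise $x^\top Sz$ over $\Omega$. The optimal value $\mathrm{OPT}$ is non-negative, since $x$ can be replaced by $-x$.

### 2.1. Relevant and masking variables

Fix an allocation $x^*$, a set $Q^*$ of $q$ relevant variables and $\theta\in[0,1)$. Let $W$ be an $n\times m$ matrix of independent standard normal entries, and put

$$\tilde S_j=\begin{cases}\theta x^*+\sqrt{1-\theta^2}\,W_j,&j\in Q^*,\\ W_j,&j\notin Q^*,\end{cases}\qquad S_j=\sqrt n\,\frac{\tilde S_j}{\|\tilde S_j\|_2}.$$

The case $\theta=0$ is pure noise, for which $B=B_0$.

An event holds *with high probability* if its probability tends to one as $m\to\infty$, uniformly in the other parameters. The letters $c,C$ denote positive absolute constants, and logarithms are natural. We use $\lambda\ge\log2$ and $\binom mq\le e^{3q\lambda}$ without comment.

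### 2.2. Formulations and branch-and-bound trees

A *formulation* consists of:

- a polyhedron $P$, in any dimension and with any number of equations;
- a point $u(y)\in P$ for every $y\in\Omega$;
- a list of branching disjunctions, each a pair of linear inequalities of which every $u(y)$ satisfies at least one.

These objects may depend on $n,m,q,\theta$, and even on $x^*$ and $Q^*$, but not on $W$. For each $S$, the objective may be any affine function that equals $x^\top Sz$ at every point $u(x,z)$.

The *size* of the formulation is its number of inequalities plus its number of disjunctions. A binary variable contributes one disjunction. Cutting planes from a fixed list are allowed if the list is counted among the inequalities.

A *branch-and-bound tree* is a binary tree in which each inner node carries a listed disjunction. It may depend on $S$ in any way. The relaxation at a node is $P$ together with the inequalities on the path from the root. The tree *proves the bound* $\beta$ if every leaf relaxation is infeasible or has value at most $\beta$. The formulation is *exact* for $S$ if its root relaxation has value $\mathrm{OPT}$.

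### 2.3. A grouped formulation

For $1\le\ell\le n$, divide the units into groups $\Gamma$ with $\ell\le|\Gamma|<2\ell$. Besides the variables $z_j$, we use:

- $v_{\Gamma\sigma}$, which indicates that group $\Gamma$ has allocation $\sigma\in\{-1,1\}^\Gamma$;
- $w_{\Gamma\sigma j}$, which indicates that, in addition, variable $j$ is selected.

The following programme is a disjunctive formulation in the sense of Balas (1998):

$$
\begin{aligned}
G_\ell:\quad\max\ &\sum_{\Gamma,\sigma,j}\Big(\sum_{i\in\Gamma}\sigma_is_{ij}\Big)w_{\Gamma\sigma j}\\
\text{s.t. }\ &\sum_\sigma v_{\Gamma\sigma}=1,\qquad \sum_\sigma w_{\Gamma\sigma j}=z_j,\\
&\sum_jw_{\Gamma\sigma j}=q\,v_{\Gamma\sigma},\qquad 0\le w_{\Gamma\sigma j}\le v_{\Gamma\sigma}.
\end{aligned}
$$

It has at most $nm4^\ell$ inequalities.

Model $P_1$ of Benati et al. (2018) is a formulation in our sense. Their radius model $P_2$ uses the order of the distances in its constraints, but it is dominated by $G_1$. Indeed, given a point of $G_1$, set each radius variable equal to the sum of the $w$ variables over the centres at that distance or farther. This gives a point of $P_2$ with the same cost. Our lower bounds therefore also cover $P_2$ with branching on selection or allocation variables.

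**Theorem 1:** *There is always an exact formulation of size at most $nm\,e^{CB_0}$. Moreover, there is a constant $C'$ such that, if $\theta^2\min\{n,q\}\ge C'\log nm$ and $\ell=\lceil C'\lambda/\theta^2\rceil$, then with high probability $G_\ell$ is exact and $(x^*,Q^*)$ is optimal. In this case the size of $G_\ell$ is at most $nm\,e^{CB}$.*

**Proof:** The programme $G_n$ is exact. So is the convex hull formulation of the union, over all $Q$, of the cubes $[-1,1]^n$, which has $2n\binom mq$ inequalities. This proves the first claim.

Under the hypothesis of the second claim, $\ell\le n$ and $B=\lambda/\theta^2$. After changing the signs of rows, we may assume $x^*=(1,\dots,1)$. Write $S(A,J)=\sum_{i\in A,j\in J}s_{ij}$. For $C'$ large, the following hold with high probability:

(a) $|S(U,j)/n-\theta\mathbf 1_{j\in Q^*}|\le\theta/20$ for all $j$;

(b) $S(i,Q^*)\ge0.9\,\theta q$ for all $i$;

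(c) $\sum_{j\in J}|S(A,j)-\theta|A|\mathbf 1_{j\in Q^*}|\le\theta(\ell|J|+q|A|)/20$ for all $A\subseteq U$ and $J\subseteq V$ with $|J|\le q$.

To see this, note that Gaussian tail bounds put all scaling factors $\sqrt n/\|\tilde S_j\|_2$ within $\theta/1000$ of one. They also give $\sum_{j\in Q^*}|\tilde s_{ij}|\le2q$ for all $i$. It therefore suffices to check the three statements for $\tilde S$ with slightly better constants. For (a) and (b) this is immediate.

For (c), let $|A|=k\ge1$ and $|J|=t\ge1$, and replace $20$ by $50$. Since $(\ell t+qk)^2/(kt)\ge2\ell q+kq$, the probability of failure is at most $2^t\exp(-\theta^2(2\ell q+kq)/5000)$. There are at most $n^k$ sets $A$ of size $k$, and $\sum_{t\le q}2^t\binom mt\le e^{4q\lambda}$. A union bound proves (c).

Now add $\pi_{\Gamma j}=|\Gamma|S(U,j)/n-S(\Gamma,j)$ to the coefficient of each $w_{\Gamma\sigma j}$. This leaves the objective unchanged on the feasible set, because $\sum_\Gamma\pi_{\Gamma j}=0$. The contribution of a group is then a convex combination of the numbers

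$$\frac{|\Gamma|}{n}S(U,Q)-2S(A,Q),\qquad A\subseteq\Gamma,\quad|Q|=q,$$

where $A$ is the set on which $\sigma_i=-1$. Let $k=|A|$ and $t=|Q\setminus Q^*|$. By (a)–(c), the value at $(\emptyset,Q^*)$ minus the value at $(A,Q)$ is at least

$$\theta\big(0.9|\Gamma|t+1.8kq-2kt-0.2(\ell t+kq)\big)\ge\theta(0.7|\Gamma|t+1.6kq-2kt)\ge0,$$

since $k\le|\Gamma|$ and $t\le q$. Summing over the groups bounds the relaxation by the value of $(x^*,Q^*)$. □

## 3. Signed averages in Gaussian space

A lower bound requires good fractional solutions of a formulation about which nothing is known except its size. We shall obtain them by averaging integer solutions with signed weights. This section constructs the weights.

### 3.1. Definition and first estimates

Write $h_+$ and $h_-$ for the positive and negative parts of $h$, and $\|h\|_p$ for its $L^p$ norm under the relevant Gaussian measure. We use three standard facts.

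- **Hypercontractivity** (see Janson, 1997). If $\xi,\xi'$ are standard Gaussian vectors with coordinatewise correlation $\rho$, then $\|\mathbb E[h(\xi')\mid\xi]\|_2\le\|h\|_{1+\rho^2}$. This conditional expectation multiplies Hermite polynomials of degree $k$ by $\rho^k$. A polynomial $f$ of degree $k$ satisfies $\|f\|_t\le(t-1)^{k/2}\|f\|_2$ for $t\ge2$.
- **Concentration** (see Maurey, 1991). Let $X$ be standard Gaussian. A $K$-Lipschitz function of $X$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. For every measurable set $\mathcal A$,
$$\mathbb E\exp\big(\operatorname{dist}(X,\mathcal A)^2/4\big)\le1/\Pr(X\in\mathcal A).\tag{2}$$
- **Minkowski's inequality.** For $1\le p\le2$, $\big\|\|h\|_{L^p(\xi)}\big\|_{L^2(\omega)}\le\big\|\|h\|_{L^2(\omega)}\big\|_{L^p(\xi)}$.

Let $\xi=(G,H)$ be a standard Gaussian vector in $\mathbb R^n\times\mathbb R^m$, independent of $W$. Let $\Pi_k$ be the orthogonal projection of $L^2(\xi)$ onto the span of the Hermite polynomials of degree $k$ in $G$ and degree $k$ in $H$. The functions

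$$e_{a,a'}(\xi)=\exp\big(a^\top G+a'^\top H-\|a\|^2/2-\|a'\|^2/2\big)$$

span a dense subspace of $L^2(\xi)$. Define polynomials $Z_ke_{a,a'}$ in $W$ by

$$\sum_{k\ge0}t^kZ_ke_{a,a'}=\exp\big(t\,a^\top Wa'-t^2\|a\|^2\|a'\|^2/2\big).\tag{3}$$

A Gaussian integration gives

$$\langle Z_ke_{a,a'},Z_ke_{b,b'}\rangle=\frac{(a^\top b)^k(a'^\top b')^k}{k!}=k!\,\langle\Pi_ke_{a,a'},\Pi_ke_{b,b'}\rangle .$$

Hence $Z_k$ extends to a linear map on $L^2(\xi)$ with $\|Z_kh\|_2^2=k!\,\|\Pi_kh\|_2^2$. It factors through the finite-dimensional range of $\Pi_k$, so $Z_kh$ is defined for every value of $W$. It is a combination of Hermite polynomials of degree exactly $k$ in $W$. In particular,

$$Z_0h=\mathbb Eh,\qquad Z_1h=\sum_{i,j}W_{ij}\,\mathbb E[G_iH_jh].$$

The signed average that we use is

$$T_{\eta,d}\,h=\sum_{k=0}^d\eta^kZ_kh .$$

Informally, it averages $h$ as if $G$ and $H$ had cross-covariance $\eta W$. In our applications this matrix is too large to be a cross-covariance. Nevertheless, we will show that the average of any *fixed* non-negative function is almost never appreciably negative.

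For $0<\kappa\le1$, hypercontractivity gives

$$\sum_k\kappa^{2k}\|\Pi_kh\|_2^2\le\|h\|_{1+\kappa}^2 .\tag{4}$$

Since $k!\le d^k$ for $k\le d$, it follows that

$$\|T_{\eta,d}h\|_2\le\|h\|_{1+\kappa}\qquad\text{if }\eta\sqrt d\le\kappa .\tag{5}$$

If $h\ge0$, $\|h\|_2=1$ and $\mu=\mathbb Eh$, Hölder's inequality gives

$$\|h\|_{1+\kappa}\le\mu^{1-2\kappa}.\tag{6}$$

Say that *property $\mathcal P(\eta,d)$* holds if

$$\|(T_{\eta,d}h)_-\|_2\le e^{-d}\|h\|_2\qquad\text{for all non-negative }h\in L^2(\xi).$$

When $\eta\sqrt d\le1/4$, it suffices to check this for $\|h\|_2=1$ and $\mu>e^{-2d}$. The other case follows from (5) and (6) with $\kappa=1/4$.

**Lemma 1:** *$\mathcal P(\eta,d)$ holds if $d\ge1$ and $\eta\le1/(100d^2)$.*

**Proof:** Let $\|h\|_2=1$ and $\mu>e^{-2d}$. By (4) and (6) with $\kappa=1/(4d)$, we have $\|\Pi_kh\|_2\le e\mu(4d)^k$. Therefore

$$\|T_{\eta,d}h-\mu\|_{2d}\le e\mu\sum_{k\ge1}(4\sqrt2\,\eta d^2)^k\le\mu/e .$$

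Where $T_{\eta,d}h<0$, we have $|T_{\eta,d}h/\mu-1|>1$. Hence

$$\mathbb E(T_{\eta,d}h)_-^2\le\mu^2\,\mathbb E|T_{\eta,d}h/\mu-1|^{2d}\le e^{-2d}.\qquad\square$$

### 3.2. Passing to a larger scale

The aim is to reach $\eta$ close to $d^{-1/2}$. Each step of the induction has two parts. The first combines many independent copies of the previous scale, which improves the norm of $h$ in the error term. The second uses concentration in $W$ to reduce the error itself.

In the next two lemmas, $L\ge400$ is a multiple of $20$, $\kappa=1/L$ and $p=1+\kappa$. We assume that

$$\mathcal P(\eta_1,d_1)\text{ holds},\qquad d_1\ge L,\qquad\eta_1\sqrt{d_1}\le\kappa/16,\tag{7}$$

and we put $\eta=\eta_1/(2\sqrt L)$ and $d=Ld_1/20$. Note that $\eta\sqrt d\le\eta\sqrt{Ld_1}\le\kappa/32$.

**Lemma 2:** *For every non-negative $h\in L^2(\xi)$,*

$$\|(T_{\eta,d}h)_-\|_2\le(L+1)e^{-d_1}\|h\|_p .$$

**Proof:** Using independent standard Gaussian copies, write

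$$\xi=\frac{\xi_0}{\sqrt2}+\frac{\xi_1+\dots+\xi_L}{\sqrt{2L}},\qquad W=\frac{W^{(1)}+\dots+W^{(L)}}{\sqrt L}.$$

Let $h_0(\xi_1,\dots,\xi_L)=\mathbb E_{\xi_0}h(\xi)$. Let $Z_k^{(i)}$ and $R_i$ denote $Z_k$ and $T_{\eta_1,d_1}$ acting on the variable $\xi_i$, with matrix $W^{(i)}$. Then

$$\eta^kZ_kh=\eta_1^k\sum_{k_1+\dots+k_L=k}Z^{(L)}_{k_L}\cdots Z^{(1)}_{k_1}h_0 .\tag{8}$$

For $h=e_{a,a'}$ this follows by multiplying the generating functions (3), and it extends by density.

The terms on the right of (8) are mutually orthogonal. The expression $T_{\eta,d}h$ collects those with $\sum k_i\le d$, while $R_L\cdots R_1h_0$ collects those with $\max k_i\le d_1$. A term that occurs in only one of the two has $d_1<\sum k_i\le Ld_1$. By (4),

$$\|T_{\eta,d}h-R_L\cdots R_1h_0\|_2^2\le\sum_{d_1<k\le Ld_1}\eta^{2k}k!\,\|\Pi_kh\|_2^2\le e^{-2d_1}\|h\|_p^2.\tag{9}$$

Define $h_i=(R_ih_{i-1})_+$ and $g_i=(R_ih_{i-1})_-$ for $i=1,\dots,L$. Then

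$$R_L\cdots R_1h_0=h_L-\sum_{i=1}^LR_L\cdots R_{i+1}g_i,\qquad h_L\ge0 .$$

It remains to bound each term of this sum by $e^{-d_1}\|h\|_p$.

Let $N_i$ be the $L^2$ norm of $h_i$ in $W^{(1)},\dots,W^{(i)}$, which is a function of $\xi_{i+1},\dots,\xi_L$. By (5) and Minkowski's inequality, $N_i\le\|N_{i-1}\|_{L^p(\xi_i)}$. Hence $N_{i-1}\le\|h_0\|_{L^p(\xi_{<i})}$.

By $\mathcal P(\eta_1,d_1)$, the $L^2$ norm of $g_i$ in the same matrices is at most $e^{-d_1}\|N_{i-1}\|_{L^2(\xi_i)}$. Applying (5) and Minkowski's inequality to the remaining operators gives

$$
\begin{aligned}
\|R_L\cdots R_{i+1}g_i\|_2&\le e^{-d_1}\Big\|\,\big\|\,\|h_0\|_{L^p(\xi_{<i})}\big\|_{L^2(\xi_i)}\Big\|_{L^p(\xi_{>i})}\\
&\le e^{-d_1}\big\|\,\|h_0\|_{L^2(\xi_i)}\big\|_{L^p(\xi_{<i},\,\xi_{>i})}.
\end{aligned}
$$

The squared correlation between $\xi_i$ and $\xi_0/\sqrt2+\xi_i/\sqrt{2L}$ is $1/(L+1)\le\kappa$. With the other variables fixed, hypercontractivity therefore gives $\|h_0\|_{L^2(\xi_i)}\le\|h\|_{L^p(\xi_0,\xi_i)}$. So the last expression is at most $e^{-d_1}\|h\|_p$. Together with (9), this proves the lemma. □

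**Lemma 3:** *$\mathcal P(\eta/2,d)$ holds.*

**Proof:** Let $h\ge0$, $\|h\|_2=1$ and $\mu=\mathbb Eh>e^{-2d}$. Write $\xi=(\xi'+\xi'')/\sqrt2$ with $\xi',\xi''$ independent. Let $F_k(\xi',W)$ be the result of applying $Z_k$ to $h$ in the variable $\xi''$, and put $F=\sum_{k\le d}\eta^kF_k$. Inner products below are taken in $\xi'$.

*Step 1: a small change of $W$ is a change of measure.* Let $\Theta$ be an $n\times m$ matrix with Frobenius norm $\|\Theta\|_F\le\kappa/(2\eta)$, and let $\sigma_i$ be the singular values of $\eta\Theta$. Consider the Gaussian law under which $G$ and $H$ are standard and have cross-covariance $\eta\Theta$. Let $r$ be its density with respect to the standard law.

In singular coordinates, $r$ is a product of bivariate normal density ratios. Mehler's formula shows that $r=\sum_lr_l$, where $r_l=\Pi_lr$, and that

$$\|r_l\|_2^2\le\Big(\sum_i\sigma_i^2\Big)^l\le(\kappa/2)^{2l},\qquad\langle r_l,e_{a,a'}\rangle=\frac{(\eta\,a^\top\Theta a')^l}{l!}.$$

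Direct integration gives

$$\mathbb E\,r^t=\prod_i(1-\sigma_i^2)^{(1-t)/2}\big(1-(t-1)^2\sigma_i^2\big)^{-1/2}\le2\qquad\text{for }t=1\pm L.\tag{10}$$

We also have

$$(T_{\eta/2,d}h)(W+\Theta)=\sum_{k+l\le d}\eta^k\langle r_l,F_k(\cdot,W)\rangle ,$$

as one checks from (3) for $h=e_{a,a'}$ and extends by density. The right side differs from $\langle r,F\rangle$ by at most

$$\mathcal E(W)=2\sum_{k\le d}(\kappa/2)^{d-k+1}\eta^k\|F_k\|_{L^2(\xi')}.$$

This quantity does not depend on $\Theta$. Since $\eta^k\|F_k\|_2\le(\kappa/2)^k$, its expectation is at most $2(d+1)(\kappa/2)^{d+1}\le e^{-4d}$.

*Step 2: a lower bound that is uniform in $\Theta$.* Put $\tau=e^{-8\kappa d}$. By (10), $\Pr(r<\tau)\le2\tau^{L-1}\le4e^{-6d}$. Thus

$$\langle r,F_+\rangle\ge\tau\,\mathbb E_{\xi'}F-2\tau e^{-3d}\|F\|_{L^2(\xi')}.$$

Hölder's inequality and (10) give $\langle r,F_-\rangle\le2\|F_-\|_{L^p(\xi')}$. Therefore, for every $\Theta$ as in Step 1,

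$$(T_{\eta/2,d}h)(W+\Theta)\ge\Phi(W),\tag{11}$$

where

$$\Phi(W)=\tau\,\mathbb E_{\xi'}F-2\tau e^{-3d}\|F\|_{L^2(\xi')}-2\|F_-\|_{L^p(\xi')}-\mathcal E(W).$$

We have $\mathbb EF=\mu$, and $\|F\|_2\le1$ by (5). Lemma 2, applied for each $\xi'$, and (6) give

$$\mathbb E_W\|F_-\|_{L^p(\xi')}\le(L+1)e^{-d_1}\|h\|_p\le(L+1)e^{-d_1+4\kappa d}\mu .$$

Using $\kappa d=d_1/20$, $\tau\ge e^{-d}$ and $d\ge d_1\ge L\ge400$, we obtain

$$\mathbb E\Phi\ge\tau\mu\big(1-3e^{-d}-2(L+1)e^{-0.4d_1}\big)\ge\tau\mu/2 .$$

Also $\Phi\le\tau\,\mathbb E_{\xi'}F$, and the right side has $L^2$ norm at most $\tau$. By the Cauchy–Schwarz inequality, the set $\mathcal A=\{\Phi>0\}$ has probability at least $\mu^2/4\ge e^{-5d}$.

*Step 3: concentration.* By (2), the matrix $W$ is at distance less than $8\sqrt d$ from $\mathcal A$ except with probability $e^{-11d}$. Since $8\sqrt d\le\kappa/(2\eta)$, inequality (11) shows that $T_{\eta/2,d}h>0$ at every such matrix. Finally, $\|T_{\eta/2,d}h\|_4\le\sum_k(\sqrt3\,\eta\sqrt d)^k\le2$. Hence

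$$\|(T_{\eta/2,d}h)_-\|_2\le2e^{-11d/4}\le e^{-d}.\qquad\square$$

**Theorem 2:** *There is an absolute constant $C_1$ with the following property. For every $b\ge2$ there are $\eta>0$ and an integer $d\ge b$ such that*

$$\eta^{-2}\le b\exp\big(C_1\sqrt{\log b}\big)$$

*and $\mathcal P(\eta,d)$ holds in all dimensions $n,m$.*

**Proof:** Take $L=400\lceil e^{\sqrt{\log b}}\rceil$, and for $i\ge0$ put

$$d^{(i)}=L\,(L/20)^i,\qquad\eta^{(i)}=\frac{(4\sqrt L)^{-i}}{100L^2}.$$

Then $(\eta^{(i)})^2d^{(i)}=10^{-4}L^{-3}320^{-i}$, so the numerical conditions in (7) hold for every $i$. Lemma 1 gives $\mathcal P(\eta^{(0)},d^{(0)})$, and Lemma 3 passes from $i$ to $i+1$.

Stop at the first $i$ with $d^{(i)}\ge b$. Then $i\le\lceil\sqrt{\log b}\rceil$ and $d^{(i)}\le Lb$. Hence $(\eta^{(i)})^{-2}\le10^4L^4320^ib$, which has the required form. □

## 4. Lower bounds for all formulations

### 4.1. Fractional solutions

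For a signed measure $\nu$ on a finite set $Y$, write $\nu(g)=\sum_y\nu(y)g(y)$. The next lemma turns almost positivity into feasibility. Its treatment of small errors is dual to the one used by Chan et al. (2016) and Fawzi (2021).

**Lemma 4:** *Let $Y$ be a finite set of pairs $(x,z)\in[-1,1]^n\times[-1,1]^m$. Let $g_1,\dots,g_K$ be non-negative functions on $Y$, with $K\ge\max\{2,nm\}$. Let $\mathcal N$ be the set of signed measures $\nu$ of total mass one with $\nu(g_f)\ge0$ for all $f$, and suppose that $|\nu(x_iz_j)|\le1$ for all $\nu\in\mathcal N$ and all $i,j$. If $\eta$ is given by Theorem 2 for $b=3\log K$, then for every measurable map $\xi\mapsto(x(\xi),z(\xi))\in Y$,*

$$\mathbb E\max_{\nu\in\mathcal N}\nu(x^\top Wz)\ge\eta\,\mathbb E\big[(G^\top x(\xi))(H^\top z(\xi))\big]-1 .$$

**Proof:** For each $W$, the rule $\nu_0(g)=T_{\eta,d}[g(x(\xi),z(\xi))]$ defines a signed measure of mass one on $Y$. The formula for $Z_1$ and orthogonality give

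$$\mathbb E\,\nu_0(x^\top Wz)=\eta\,\mathbb E\big[(G^\top x(\xi))(H^\top z(\xi))\big].$$

Discard the functions $g_f$ that vanish identically, and scale each of the others to have maximum one, attained at $y_f$. Put $\varepsilon_f=(\nu_0(g_f))_-$ and $\varepsilon=\sum_f\varepsilon_f$. Theorem 2 gives $\|\varepsilon\|_2\le K^{-2}$. With $\delta_y$ denoting a unit mass at $y$, the measure

$$\nu=\frac{\nu_0+\sum_f\varepsilon_f\delta_{y_f}}{1+\varepsilon}$$

belongs to $\mathcal N$. Moreover,

$$\nu_0(x^\top Wz)\le\nu(x^\top Wz)+2\varepsilon\sum_{i,j}|W_{ij}|.$$

The last term has expectation at most $2nm/K^2\le1$. □

We will apply this to the solutions that remain at a leaf of a tree. The next lemma shows that a large set of solutions still correlates well with $G$ and $H$.

**Lemma 5:** *There are absolute constants $c_1,c_2>0$ such that every $Y\subseteq\Omega$ with $|Y|\ge e^{-c_1B_0}|\Omega|$ admits a measurable map $\xi\mapsto(x,z)\in Y$ with*

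$$\mathbb E[(G^\top x)(H^\top z)]\ge c_2\,nq\sqrt\lambda .$$

**Proof:** Put $\alpha=G^\top x/n$ and $\beta=H^\top z/(q\sqrt\lambda)$, and choose $(x,z)\in Y$ to maximise $\alpha+\beta$. Let $\alpha_0$ and $\beta_0$ be the maxima of $\alpha$ and $\beta$ over $\Omega$. They are independent.

We have $\mathbb E\alpha_0=\sqrt{2/\pi}$ and $\|\alpha_0\|_2\le1$. Taking the largest coordinate of $H$ in each of $q$ disjoint blocks of size $\lfloor m/q\rfloor$ shows that $\mathbb E\beta_0\ge c$. A union bound over the sets $Q$ shows that $\|\beta_0\|_2\le C$.

The loss $D=(\alpha_0-\alpha)+(\beta_0-\beta)$ is a $2\sqrt{2/B_0}$-Lipschitz function of $\xi$. The maximiser over $\Omega$ is uniformly distributed, so $D=0$ with probability at least $e^{-c_1B_0}$. By (2) and Jensen's inequality, $\mathbb ED^2\le32c_1$. Both summands of $D$ are non-negative, so

$$\mathbb E\,\alpha\beta\ge\mathbb E\alpha_0\,\mathbb E\beta_0-\|D\|_2(\|\alpha_0\|_2+\|\beta_0\|_2).$$

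For $c_1$ small enough, this is at least a positive constant. □

### 4.2. Branch-and-bound

The tree is chosen after the data are seen, so we need a short list of sets, fixed in advance, that serves all small trees. The proof combines two known devices: the weighted descent used for tree-like proofs (Beyersdorff, Galesi, & Lauria, 2013), and the removal of rare cases used in communication complexity (Impagliazzo & Williams, 2010).

**Lemma 6:** *Let at most $M$ partitions of $\Omega$ into two parts be given. Let $t\ge1$, $2\le\rho\le2M$ and $A=\log(2M)/\log\rho$. There is a family $\mathcal Y$ of at most $(2M+1)^{\rho\log t}$ subsets of $\Omega$, each with at least $|\Omega|/(2t^A)$ elements, with the following property. Whenever $\Omega$ is split by these partitions along a binary tree with at most $t$ leaves, some leaf contains a member of $\mathcal Y$.*

**Proof:** We descend the tree with a set $Y$ contained in the current node, starting from $Y=\Omega$.

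Before each move we *clean* $Y$. As long as some given partition cuts off a non-empty fraction of $Y$ smaller than $1/(2M)$, we delete that part, treating the partitions in a fixed order. Each partition causes at most one deletion during the whole descent. In total, cleaning multiplies $|Y|$ by at least $(1-1/(2M))^M\ge1/2$.

If the partition at the current node does not split $Y$, move to the child containing $Y$. Otherwise, let $p_0,p_1\ge1/(2M)$ be the fractions of $Y$ in the two children. Let $\varphi_0\le\varphi_1$ be the corresponding fractions of the leaves below the node.

- If $p_0\ge\varphi_0^A$, choose child $0$.
- Otherwise choose child $1$. In this case $\varphi_0>p_0^{1/A}\ge1/\rho$ and $p_1>\varphi_1\ge\varphi_1^A$.

In both cases, the chosen child $i$ satisfies $p_i\ge\varphi_i^A$ and $\varphi_i\le1-1/\rho$. Restrict $Y$ to it, and record the partition and the side.

The product of the recorded fractions $\varphi_i$ is at least $1/t$. So there are at most $\rho\log t$ records, and the final set has at least $|\Omega|/(2t^A)$ elements. The list of records determines that set without reference to the tree. Let $\mathcal Y$ consist of all final sets that can occur. □

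From now on, let

$$\psi(b)=b\exp\big((C_1+1)\sqrt{\log b}\big).$$

**Theorem 3:** *Consider any formulation of size $M$, and put $b=\log\max\{M,nm\}$. If $\psi(b)\le B$, then with high probability every branch-and-bound tree that proves the bound $2\,\mathrm{OPT}$ has more than*

$$\exp\left(\frac{c\,B_0}{b}\log\frac{4n}{\psi(b)}\right)$$

*leaves. In particular, with high probability the formulation is not exact.*

**Proof:** Replace $M$ by $e^b$, and write $\psi=\psi(b)$. Let $\eta$ be given by Theorem 2 for $3\log(5M)$. Since $b\ge\log m$, we have $\eta^2\psi\to\infty$. Hence $\eta^2B\to\infty$ and $\eta^2n\to\infty$.

*Step 1: the optimal value.* Let $\zeta_j=\big|\|W_j\|_2-\sqrt n\big|$, a 1-Lipschitz function of $W_j$ with mean at most $2$. We have

$$\|\tilde S_j-W_j\|_2\le2\theta\sqrt n+\zeta_j,\qquad\|S_j-\tilde S_j\|_2\le\zeta_j+\|\tilde S_j-W_j\|_2.$$

So $\|S_j-W_j\|_1\le4\theta n+3\sqrt n\,\zeta_j$. By concentration and union bounds, with high probability

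$$\max_{|Q|=q}\sum_{j\in Q}\zeta_j\le Cq\sqrt\lambda,\qquad\max_\Omega x^\top Wz\le C\sqrt{nq(n+q\lambda)} .$$

Put $\Delta=\max_{|Q|=q}\sum_{j\in Q}\|S_j-W_j\|_1$. By (1), with high probability

$$\Delta+2\,\mathrm{OPT}\le Cnq\sqrt{\lambda/B}=o(\eta\,nq\sqrt\lambda).\tag{12}$$

*Step 2: the sets of solutions.* Each disjunction partitions $\Omega$ into the solutions that satisfy its first inequality and the others, which satisfy its second. Apply Lemma 6 with

$$\rho=2\sqrt{n/\psi},\qquad t=\exp\big(c_1B_0/(2A)\big).$$

For large $m$, every $Y\in\mathcal Y$ satisfies the hypothesis of Lemma 5. Also

$$\log|\mathcal Y|\le c_1B_0\rho^2\le4c_1nq\lambda/\psi .\tag{13}$$

*Step 3: fractional solutions for each set.* For $Y\in\mathcal Y$, take the following non-negative functions on $Y$:

- the slacks at $u(y)$ of the inequalities of $P$;
- the slacks at $u(y)$ of all branching inequalities that hold throughout $Y$;
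- the functions $1-z_j$ and $z_j\pm x_iz_j$.

There are at most $5M$ of them. Pad the list with zero functions to exactly $5M$, and let $\mathcal N_Y$ be the corresponding set in Lemma 4. Every $\nu\in\mathcal N_Y$ satisfies

$$|\nu(x_iz_j)|\le\nu(z_j)\le1,\qquad\sum_j\nu(z_j)=q.\tag{14}$$

Consequently, $\omega_Y(W)=\max_{\nu\in\mathcal N_Y}\nu(x^\top Wz)$ is $\sqrt{nq}$-Lipschitz. By Lemmas 4 and 5, its mean is at least $(c_2/2)\eta nq\sqrt\lambda$ for large $m$. By concentration,

$$\Pr\big(\omega_Y<(c_2/4)\eta nq\sqrt\lambda\big)\le\exp(-c_2^2\eta^2nq\lambda/32).$$

Now use (13), $\eta^2\psi\to\infty$ and $\psi\le n$. With high probability, $\omega_Y\ge(c_2/4)\eta nq\sqrt\lambda$ for all $Y\in\mathcal Y$ simultaneously.

*Step 4: the tree.* Take any tree with at most $t$ leaves. Some leaf contains a set $Y\in\mathcal Y$. Let $\nu$ attain $\omega_Y(W)$.

The point $\sum_y\nu(y)u(y)$ satisfies the equations of $P$, because $\nu$ has mass one. It satisfies the inequalities of $P$ and those on the path to the leaf, because $\nu\in\mathcal N_Y$. Its objective value is $\nu(x^\top Sz)$, which by (14) is at least $\omega_Y(W)-\Delta$. By (12), this exceeds $2\,\mathrm{OPT}$, so the tree does not prove the bound.

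Finally, $\log t=c_1B_0\log(4n/\psi)/(4\log2M)$, which has the stated form. □

**Corollary 1:** *Fix $\delta>0$, and suppose that $B\ge(\log nm)^{1+\delta}$ and that $m$ is large enough.*

*(i) Every formulation that is exact with probability at least $1/2$ has size at least $\exp\big(B\,e^{-C\sqrt{\log B}}\big)$.*

*(ii) If $\theta=0$ or $\theta^2\min\{n,q\}\ge C'\log nm$, the least size of such a formulation is $\exp(B^{1+o(1)})$.*

*(iii) If $n\ge m^\delta$ and a formulation has size at most $(nm)^k$ for a fixed $k$, then with high probability every tree proving optimality has at least $\exp(c'B_0)$ leaves. Here $c'>0$ depends only on $k$ and $\delta$.*

**Proof:** In (i), Theorem 3 forces $\psi(b)>B$. Hence $b\ge Be^{-C\sqrt{\log B}}$, and this exceeds $\log nm$, so $b=\log M$. Part (ii) follows from (i) and Theorem 1. In (iii), $b=O(\log n)$ and $\psi(b)\le\min\{B,\sqrt n\}$ for large $m$, so Theorem 3 applies. □

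These bounds can hold on data that are otherwise easy. Take $n=m$, $q=m/2$ and $\theta=m^{-1/5}$. With high probability, two distinct relevant columns have inner product $(1+o(1))\theta^2n$, and every other pair of distinct columns has inner product $o(\theta^2n)$. Thresholding therefore finds $Q^*$, and allocating each unit to its nearest centre gives the optimum, by Theorem 1. Yet the smallest linear programme that solves most instances has size $\exp(m^{2/5+o(1)})$, and every formulation of polynomial size needs $2^{\Omega(m)}$ nodes.

### 4.3. Polyhedral approximation of semidefinite matrices

Let $\mathcal D_N$ be the set of positive semidefinite matrices of order $N$ and trace one. The Gaussian width of a set $P$ of symmetric matrices is $w(P)=\mathbb E\max_{X\in P}\langle\Xi,X\rangle$, where $\Xi$ is standard Gaussian for the trace inner product. It is known that $w(\mathcal D_N)\le\sqrt{2N}$. The extension complexity of a polytope is the least number of inequalities in a polyhedron of which it is an affine image.

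**Theorem 4:** *Fix $k\ge1$, and let $N$ be large enough. If a polytope $P\supseteq\mathcal D_N$ satisfies $w(P)\le k\,w(\mathcal D_N)$, then its extension complexity is at least $\exp\big(Ne^{-C\sqrt{\log N}}\big)$.*

**Proof:** Put $n=\lfloor N/2\rfloor$, $m=\lceil N/2\rceil$ and $Y=\{-1,1\}^n\times\{-1,1\}^m$. For $y=(x,z)\in Y$, the matrix $yy^\top/N$ belongs to $P$. Choose a preimage of it in an extension of $P$ with $M$ inequalities.

Apply Lemma 4 to the $M$ slack functions and the $2nm$ functions $1\pm x_iz_j$, with $x(\xi)=\operatorname{sign}G$ and $z(\xi)=\operatorname{sign}H$. Every $\nu\in\mathcal N$ gives a point $\nu(yy^\top)/N$ of $P$.

The upper right $n\times m$ block of $\Xi$ is distributed as $W/\sqrt2$. Averaging out the diagonal blocks by Jensen's inequality, we obtain

$$k\sqrt{2N}\ge w(P)\ge\frac{\sqrt2}{N}\Big(\frac2\pi\eta\,nm-1\Big).$$

Thus $\eta^{-2}\ge cN/k^2$. On the other hand, $\eta^{-2}\le b\exp(C_1\sqrt{\log b})$ with $b=3\log(M+2nm)$. Solving for $M$ proves the claim. □

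Fawzi's other notion of approximation requires $(1-\epsilon)(\mathcal D_N-X)\subseteq P\subseteq\mathcal D_N-X$, for a fixed $\epsilon\in(0,1)$ and a matrix $X$ of trace one. Applying Theorem 4 to $X+P/(1-\epsilon)$ gives the same lower bound. Polytopes with $\exp(O(N))$ vertices achieve this approximation for $X=I/N$ (Aubrun & Szarek, 2017, Proposition 10). So the optimal power of $N$ in the exponent is one for both notions.

## 5. Conclusions

For two clusters with Gaussian noise, and under the assumptions of Corollary 1, the size that a linear formulation needs is governed by the single number $B$ in (1). When $B=\lambda/\theta^2$ and Theorem 1 applies, grouping the units attains this size up to a subpolynomial factor in the exponent. When $n\ge m^\delta$, branching on a formulation of polynomial size improves on complete enumeration by at most a constant factor in the exponent. The contrast between separated and overlapping clusters observed by Benati et al. (2018) is therefore shared by all formulations of this kind.

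The results are asymptotic and give no numerical prediction for small instances. They do not cover semidefinite relaxations, constraints generated freely from the data, or branching on unrestricted disjunctions. It also remains open whether the factor $\exp(C\sqrt{\log B})$, which comes from a constant loss at each scale in Theorem 2, can be removed.

## References

arXiv:2612.35578 (2026). *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*. Preprint.

Aubrun, G., & Szarek, S. (2017). Dvoretzky's theorem and the complexity of entanglement detection. *Discrete Analysis*.

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics, 89*, 3–44.

Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A., & Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing, 48*, 687–735.

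Benati, S., García, S., & Puerto, J. (2018). Mixed integer linear programming and heuristic methods for feature selection in clustering. *Journal of the Operational Research Society*. doi:10.1080/01605682.2017.1398206.

Beyersdorff, O., Galesi, N., & Lauria, M. (2013). A characterization of tree-like resolution size. *Information Processing Letters, 113*, 666–671.

Brown-Cohen, J., & Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. In *Proceedings of SODA*. arXiv:1911.02911.

Cevallos, A., Weltge, S., & Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*. arXiv:1712.02176.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM, 63*(4).

Dadush, D., & Tiwari, S. (2020). On the complexity of branching proofs. In *Proceedings of CCC*. arXiv:2006.04124.

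Dey, S. S., Dubey, Y., & Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming, 198*, 539–559.

Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research, 46*. arXiv:1811.09649.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM, 62*(2).

Hildebrand, R., Weismantel, R., & Zenklusen, R. (2017). Extension complexity lower bounds for mixed-integer extended formulations. In *Proceedings of SODA*. arXiv:1611.00707.

Impagliazzo, R., & Williams, R. (2010). Communication complexity with synchronized clocks. In *Proceedings of CCC*.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge: Cambridge University Press.

Klartag, B., & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In *Proceedings of STOC* (pp. 31–40).

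Kothari, P. K., & Lin, A. D. (2026). *Exponential lower bounds on semidefinite programming relaxations for CSPs*. arXiv:2612.02300.

Kothari, P. K., Meka, R., & Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC* (pp. 590–603).

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis, 1*, 188–197.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
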